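\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wmax}{w_n^{\mathrm{max}}}
\newcommand{\wint}{w_n^{\mathrm{int}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distribution-Free, Nonasymptotic Confidence Bands of\\
Asymptotically Minimax Width for Band-Limited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines how narrow a simultaneous confidence band for a band-limited regression function on $[0,1]^d$ can be, and builds a band that reaches this limit. The band has a user-chosen coverage probability for every sample size, for arbitrary inputs and for all symmetric noises, without moment conditions. For i.i.d.\ data its largest half-width is asymptotically at most $q_\alpha N^d/\sqrt{n\CJ_*}$, where $N=\ln n/(2\ln\ln n)$, $\CJ_*$ is the Fisher information of the noise, and $q_\alpha$ is a quantile of the supremum of an explicit Gaussian field of Bessel type. Away from the boundary, the same band has a half-width of the smaller order $(N^d\ln N/n)^{1/2}$, with an explicit constant. If $\CJ_*$ is finite, neither constant can be lowered, even by a method that knows the distributions of the inputs and the noises. The proposed method knows neither.
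\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{stimates} of a regression function can only support robust decisions if they come with a statement about their error. A \emph{simultaneous confidence band} is such a statement: it is a random region that contains the whole graph of the function with a prescribed probability. We would like this probability to be guaranteed for finite samples, whatever the noise distribution is, and we would like the region to be as narrow as the data permit.

For \emph{band-limited} functions, Cs\'aji and Horv\'ath \cite{CH22} met the first requirement. They combined minimum norm interpolation in Paley-Wiener spaces with the sign-perturbation methods of \cite{SPS,KGP}. Their main result \cite[Theorem 2]{CH22} guarantees coverage for every sample size if the inputs are independent and uniform on $[0,1]$, the noises are symmetric and square-integrable, and the function is bounded and almost time-limited. It makes no claim about the width. The construction was refined in \cite{CH23} and, for multivariate inputs, in \cite{CH25}, while noise-free regions in Paley-Wiener and Sobolev spaces were studied in \cite{GR25}. The strongest result known to us on the size of such bands under noise is their \emph{strong uniform consistency} \cite{CH26}: for a known input density and outputs of finite variance, the width tends to zero almost surely.

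More is known about \emph{point estimates} under Gaussian noise. Ibragimov \cite{Ibr01} found the order of the minimax risk for entire functions observed on an interval in white noise; in the uniform norm it corresponds to $n^{-1/2}\ln n/\ln\ln n$. Exact uniform-norm constants are known for H\"older classes \cite{Kor93,Don94} and for functions analytic in a strip \cite{GLT96}. In those problems, unlike in ours, the error is not dominated by the boundary of the domain.

In this paper, we strengthen the theorem of \cite{CH22} in three steps. Theorem \ref{thm:cover} gives finite-sample coverage in any dimension, with \emph{no assumption on the input distribution} and \emph{no moments} of the noises. Theorem \ref{thm:upper} bounds the width of this band for i.i.d.\ data, both on the whole cube and in its interior, and so replaces consistency by explicit rates and constants. Theorem \ref{thm:lower} shows that both rates and both \emph{constants are optimal}. Hence, to first order, a distribution-free finite-sample guarantee costs nothing in this problem.

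The construction uses several known ideas. Ranking sign-perturbed statistics is the principle of \cite{SPS}. A Newton step with an estimated score is the classical route to adaptive estimation \cite{Sto75,Bic82}, and we fit the score with the criterion of Cox \cite{Cox85}. What makes the combination valid for finite samples is that every remainder of the Newton step is bounded by an observable quantity.

\section{Band-Limited Functions and Polynomial Kernels}

On a bounded domain, band-limited functions behave like polynomials of slowly growing degree. This section makes that precise and collects the facts about polynomials that we need.

Throughout, $d\ge1$ is fixed, $\CD\doteq[0,1]^d$ and $[n]\doteq\{1,\dots,n\}$. For functions, $\|\cdot\|_\infty$ is the supremum norm on $\CD$. The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. Constants $C$ may change from line to line and do not depend on $m$ or $n$.

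\subsection{Paley-Wiener Spaces}

For $\eta>0$, the \emph{Paley-Wiener space} $\CH$ consists of the real $f\in\CL^2(\RR^d)$ whose Fourier transform vanishes outside $[-\eta,\eta]^d$, with the $\CL^2$ norm. For a radius $B>0$, put
\[
\CB\doteq\{f\in\CH:\|f\|_\CH\le B\},\qquad B_0\doteq(\eta/\pi)^{d/2}B,\qquad b_m\doteq B_0\,(d\eta/2)^m/m!.
\]
Let $\CP_m$ be the space of polynomials in $d$ variables of total degree less than $m$.

\begin{lemma}\label{lem:approx}
\emph{(a) Each $f\in\CB$ satisfies $\|f\|_\infty\le B_0$, and there is a $P\in\CP_m$ with $\|f-P\|_\infty\le b_m$.}

\emph{(b) For every integer $r\ge1$ there is a $C$ such that, for all $m$ and all $P\in\CP_m$, some $f\in\CH$ satisfies}
\[
\|f\|_\CH\le(Cm)^m\|P\|_\infty,\qquad \|f-P\|_\infty\le Cm^{-r}\|P\|_\infty .
\]
\end{lemma}

\begin{IEEEproof}
(a) Write $f(x)=\int e^{\mathrm{i}\xi\cdot x}F(\xi)\,\mathrm{d}\xi$ with $F$ supported in $[-\eta,\eta]^d$. The Cauchy-Schwarz inequality and Plancherel's theorem give $\int|F|\le B_0$. If $x^\circ$ is the center of $\CD$, then $|\xi\cdot(x-x^\circ)|\le d\eta/2$ for $x\in\CD$. Expanding the exponential shows that the Taylor polynomial of $f$ at $x^\circ$ has error at most $b_m$.

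(b) Take a real Schwartz function $u$ on $\RR$ with spectrum in $[-\eta,\eta]$ and $u(0)\neq0$. Multiplying it by a Taylor polynomial of $t/u(t)$, we get a Schwartz function $s_0$ with spectrum in $[-\eta,\eta]$ and $s_0(t)=t+O(t^{r+3})$. Let $s(t)\doteq m\,s_0(t/m)$ and
\[
f(x)\doteq P\big(s(x_1),\dots,s(x_d)\big)\prod_{i=1}^d s'(x_i).
\]
The spectra of $s$ and $s'$ lie in $[-\eta/m,\eta/m]$. Hence that of $s^js'$ lies in $[-\eta,\eta]$ for $j<m$, and $f\in\CH$.

Let $\CD_a$ be $\CD$ dilated about $x^\circ$ by $a\ge1$. The extremal property of Chebyshev polynomials, applied on lines through $x^\circ$, gives $|P|\le\cosh(m\operatorname{arcosh}a)\|P\|_\infty\le(2a)^m\|P\|_\infty$ on $\CD_a$. As $|s|\le Cm$ and $\int(s')^2\le Cm$, the first bound follows. On $[0,1]$ we have $|s(t)-t|+|s'(t)-1|\le Cm^{-r-2}$. For $a=1+Cm^{-2}$, the same Chebyshev bound gives $|P|\le C\|P\|_\infty$ on $\CD_a$, and so $\|\nabla P\|\le Cm^2\|P\|_\infty$ there, by Markov's polynomial inequality. This proves the second bound.
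\end{IEEEproof}

\subsection{Polynomial Kernels}

Let $p$ be a continuous, strictly positive probability density on $\CD$, and let $K_m$ be the reproducing kernel of $\CP_m$ as a subspace of $\CL^2(p)$. We often use angular coordinates, $x(\vartheta)_i\doteq\sin^2(\vartheta_i/2)$. They map $[0,\pi]^d$ onto $\CD$, and they turn $\CP_m$ into the span of the products $\prod_i\cos(j_i\vartheta_i)$ with $j_i\geq 0$ and $|j|\doteq\sum_ij_i<m$. For a corner $c\in\{0,1\}^d$ and $u\in[0,\infty)^d$, let $x^c_m(u)\in\CD$ be the point whose $i$th coordinate differs from $c_i$ by $\sin^2(u_i/(2m))$. Define
\begin{equation}\label{eq:v}
v(x)\doteq\frac{1}{d!\,\pi^d\,p(x)\prod_i\sqrt{x_i(1-x_i)}},\qquad
\Gamma(u,u')\doteq\int_{t_i\ge0,\ \sum_i t_i\le1}\ \prod_{i=1}^d2t_i\,J_0(t_iu_i)\,J_0(t_iu_i')\,\mathrm{d}t,
\end{equation}
where $J_0$ is the Bessel function of order zero.

We also use localized trigonometric kernels. For $\chi\in C_c^\infty(\RR^d)$, let $D_m(\vartheta)\doteq\sum_{j\in\mathbb{Z}^d}\chi(j/m)e^{\mathrm{i}j\cdot\vartheta}$. By Poisson summation, for every $r$,
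\begin{equation}\label{eq:local}
|D_m(\vartheta)|+m^{-1}\|\nabla D_m(\vartheta)\|\le C_r\,m^d(1+m\|\vartheta\|)^{-r},\qquad\vartheta\in[-\pi,\pi]^d .
\end{equation}

The next lemma is of a type familiar from the theory of orthogonal polynomials, cf.\ \cite{Lub08,KL13}. We prove the version we need.

\begin{lemma}\label{lem:kernel}
\emph{The kernels $K_m$ have the following properties.}
\begin{itemize}
\item[(a)] \emph{At $x=x(\vartheta)$, the ratio of $K_m(x,x)$ to $\prod_i m^2/(1+m|\sin\vartheta_i|)$ lies between two positive constants.}
\item[(b)] \emph{$m^{-d}K_m(x,x)\to v(x)$, uniformly on compact subsets of $(0,1)^d$.}
\item[(c)] \emph{$m^{-2d}K_m(x_m^c(u),x_m^{c'}(u'))$ tends to $\Gamma(u,u')/p(c)$ if $c=c'$, and to zero otherwise.}
\item[(d)] \emph{Let $\kappa(x)\doteq K_m(x,x)^{1/2}$. For $\delta\in(0,1)$ there is a set $X\subset\CD$ of at most $(Cm/\delta)^d$ points, with $C$ independent of $\delta$, such that $\max_X|P|/\kappa\ge(1-\delta)\|P/\kappa\|_\infty$ for all $P\in\CP_m$.}
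\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) For $d=1$ and $p=1$, this is the classical estimate of the Christoffel function \cite[Section 7]{MT00}. The general case follows from $K_m(x,x)=\max\{P(x)^2:P\in\CP_m,\ \int P^2p\le1\}$, since $\CP_m$ lies between the tensor product spaces with coordinate degrees less than $\lceil m/d\rceil$ and less than $m$.

(b, c) First, let $p=1$. The kernel is then $k_x(t)\doteq\sum_{|j|<m}\ell_j(x)\ell_j(t)$, where $\ell_j(x)\doteq\prod_i\sqrt{2j_i+1}\,\mathsf{P}_{j_i}(1-2x_i)$ and $\mathsf{P}_k$ is the Legendre polynomial, so that $|\mathsf{P}_k|\le1$ on $[-1,1]$. Laplace's formula \cite[Theorem 8.21.2]{Sze} gives
\[
(2k+1)\,\mathsf{P}_k(\cos\vartheta)^2=\frac{2}{\pi\sin\vartheta}\big(1+\sin((2k+1)\vartheta)\big)+O\Big(\frac1{k+1}\Big),
\]
uniformly on compact subsets of $(0,\pi)$. Multiply these expressions over the coordinates and sum over the $(1+o(1))m^d/d!$ indices. The sines have bounded partial sums, so the terms containing a sine or a remainder contribute $O(m^{d-1}\ln m)$. As $\sin\vartheta_i=2\sqrt{x_i(1-x_i)}$, we get (b). By the Mehler-Heine formula \cite[Theorem 8.1.1]{Sze}, $\mathsf{P}_k(\cos(z/k))\to J_0(z)$ uniformly for bounded $z$. For $c=c'$, claim (c) is therefore the convergence of a Riemann sum.

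Let $e_i$ be the $i$th unit vector. The Christoffel-Darboux identity in coordinate $i$ reads
\[
(t_i-x_i)\,k_x(t)=\sum_{|j|=m-1}a_{j_i}\big(\ell_{j+e_i}(t)\,\ell_j(x)-\ell_j(t)\,\ell_{j+e_i}(x)\big),\qquad|a_{j_i}|\le1 .
\]
Using the norm and the inner product of $\CL^2(\CD,\mathrm{d}t)$, we conclude that
\begin{equation}\label{eq:CD}
\|(t_i-x_i)k_x\|_2^2\le E_m(x)\doteq\sum_{|j|\in\{m-1,m\}}\ell_j(x)^2 .
\end{equation}
On $\CD$ we have $E_m=O(m^{2d-1})$ and $\|k_x\|_2^2=O(m^{2d})$. On compact subsets of $(0,1)^d$ these improve to $O(m^{d-1})$ and $O(m^d)$. Since
\[
(x_i'-x_i)\,k_x(x')=\langle(t_i-x_i)k_x,k_{x'}\rangle-\langle k_x,(t_i-x_i')k_{x'}\rangle=O(m^{2d-1/2}),
\]
claim (c) also holds for $c\ne c'$.

For a general $p$, let $R\doteq K_m(x,\cdot)-k_x/p(x)\in\CP_m$. The two reproducing properties give $\int R^2p=\int R\,k_x\,(1-p/p(x))$, thus $\|R\|_2\le C\|(p-p(x))k_x\|_2$. For each $\delta>0$, uniform continuity yields $|p(t)-p(x)|\le\delta+C_\delta\|t-x\|$. By \eqref{eq:CD},
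\[
\big|K_m(x,x')-k_x(x')/p(x)\big|=|\langle R,k_{x'}\rangle|\le C\big(\delta\|k_x\|_2+C_\delta E_m(x)^{1/2}\big)\|k_{x'}\|_2 .
\]
As $\delta$ is arbitrary, the left side is $o(m^{2d})$ on $\CD$ and $o(m^d)$ on compact subsets of the interior. This proves (b) and (c).

(d) We work in angular coordinates. By (a), $\kappa(\vartheta-te_i)\le C(1+m|t|)^{1/2}\kappa(\vartheta)$. Take a one-dimensional kernel $D_m$ with $\chi=1$ on $[-1,1]$. Then $\partial_iP(\vartheta)=\frac1{2\pi}\int_{-\pi}^{\pi}P(\vartheta-te_i)D_m'(t)\,\mathrm{d}t$, so \eqref{eq:local} shows that $|P|\le\kappa$ implies $|\partial_iP|\le Cm\kappa$. This applies to every $P$ of unit norm in $\CL^2(p)$. Since $\kappa$ is the Euclidean norm of a vector of orthonormal basis functions, we also get $|\partial_i\kappa|\le Cm\kappa$. Hence, if $\|P/\kappa\|_\infty=1$, then $P/\kappa$ is $Cm$-Lipschitz in $\vartheta$, and a grid of mesh $\delta/(Cm)$ can be used as $X$.
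\end{IEEEproof}

\subsection{The Gaussian Limit at the Corners}

Let $Z_c$, for $c\in\{0,1\}^d$, be independent centered Gaussian fields on $[0,\infty)^d$ with covariance $\Gamma$. As $\Gamma$ is smooth, we can take them to be continuous. For $\alpha\in(0,1)$, define
\begin{equation}\label{eq:M}
M\doteq\max_{c\in\{0,1\}^d}\ \sup_{u}\ \frac{|Z_c(u)|}{\sqrt{p(c)}},\qquad q_\alpha\doteq\inf\{t:\BP(M\le t)\ge1-\alpha\}.
\end{equation}
For $d=1$, each field has the law of $\int_0^1\sqrt{2t}\,J_0(tu)\,\mathrm{d}W(t)$, where $W$ is a Wiener process.

\begin{lemma}\label{lem:limit}
\emph{Let $G_m$ be a centered Gaussian polynomial with covariance $K_m$. Then $M$ is a.s.\ finite and $m^{-d}\|G_m\|_\infty\to M$ in distribution. Moreover, $q_\alpha>0$, and $\BP(M\le t)>1-\alpha$ for all $t>q_\alpha$.}
\end{lemma}

\begin{IEEEproof}
Put $Y(u)\doteq m^{-d}G_m(x(u/m))$ for $u\in[0,\pi m]^d$, and $Y^*\doteq\max|Y|$. Let $O_R$ be the set of those $u$ whose maximum-norm distance from every corner of this cube exceeds $R$. By Lemma \ref{lem:kernel}(a), $\BE\,Y(u)^4\le C\prod_i(1+\min\{u_i,\pi m-u_i\})^{-2}$. Therefore,
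\[
\BE\int Y^4\le C,\qquad\BE\int_{O_R}Y^4\le C/R .
\]
Bernstein's inequality for trigonometric polynomials gives $|\partial_iY|\le Y^*$. Thus, if $0<\delta\le|Y(u)|$ and $Y^*\le T$, then $|Y|\ge\delta/2$ on a subcube of side $\delta/(2dT)$ that contains $u$. The choice $\delta=T=Y^*$ yields $(Y^*)^4\le C\int Y^4$, so $\BE(Y^*)^4\le C$. For general $0<\delta\le T$ and $R>1$, we get
\begin{equation}\label{eq:far}
\BP\Big(\sup_{O_R}|Y|>\delta\Big)\le\frac{C}{T^4}+\frac{C\,T^d}{\delta^{4+d}(R-1)} .
\end{equation}
On the $2^d$ corner cubes of side $R$, the laws of $Y$ are tight in the uniform topology, by the derivative bound. Their finite-dimensional distributions converge jointly to those of the fields $Z_c/\sqrt{p(c)}$, by Lemma \ref{lem:kernel}(c). So the maximum of $|Y|$ over these cubes converges in law to $M_R$, defined as $M$ but with $u\in[0,R]^d$. We have $M_R\uparrow M$ and $\BE M_R^4\le C$, hence $M$ is finite. Letting $R\to\infty$ and then $T\to\infty$ in \eqref{eq:far} proves the convergence.

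Since $\Gamma(0,0)>0$, we have $q_\alpha>0$. The function $t\mapsto\BP(M\le t)$ is log-concave, because Gaussian measures are. If it equalled $1-\alpha$ at some $t>q_\alpha$, it would be constant on $[q_\alpha,t]$. By log-concavity it could then never exceed $1-\alpha$, contradicting $M<\infty$.
\end{IEEEproof}

\section{Nonparametric Confidence Bands}

We observe pairs $(x_k,y_k)\in\CD\times\RR$ with
\[
y_k=f_*(x_k)+\varepsilon_k,\qquad k\in[n],
\]
where $n\ge2$, $f_*$ is the unknown regression function, and $\{\varepsilon_k\}$ are the noises. From now on, $x_k$ denotes the $k$th input.

\subsection{Objectives: Reliability and Width}

A band assigns a data-dependent, possibly randomized interval $[I_1(x),I_2(x)]$ to each $x\in\CD$. As in \cite{CH22}, its \emph{reliability} is the probability of the coverage event
\[
\mathcal{C}_n\doteq\{\,\forall x\in\CD:\ I_1(x)\le f_*(x)\le I_2(x)\,\}.
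\]
For a given \emph{risk} $\alpha\in(0,1)$, we require $\BP(\mathcal{C}_n)\ge1-\alpha$ for every $n$. Subject to this, we want the \emph{half-width} $w(x)\doteq(I_2(x)-I_1(x))/2$ to be small.

\subsection{Main Assumptions}

The reliability of our band rests on two assumptions.

\smallskip
\noindent\textbf{A1.} \emph{Given the inputs, $(s_1\varepsilon_1,\dots,s_n\varepsilon_n)$ has the same distribution for all $s\in\{-1,1\}^n$.}

\smallskip
\noindent\textbf{A2.} \emph{The function $f_*$ belongs to $\CB$, where $\eta$ and $B$ are known.}

\smallskip
\noindent A third one is used only for the analysis of the width.

\smallskip
\noindent\textbf{A3.} \emph{The inputs are i.i.d.\ with a continuous, strictly positive density $p$ on $\CD$. The noises are i.i.d.\ and independent of the inputs.}

\smallskip
Assumption A1 holds if, given the inputs, the noises are independent and symmetric. This is the form of symmetry on which the sign-perturbation step of \cite{CH22} relies. The noises may be heteroscedastic and need not have a mean, in which case $f_*(x_k)$ is understood as the center of symmetry of $y_k$. The inputs may be deterministic or dependent.

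In \cite{CH22} it is assumed that $|f_*|\le1$ on $[0,1]$ and that the energy of $f_*$ outside $[0,1]$ is at most a known $\delta_0>0$. This implies A2 with $B^2=1+\delta_0$. Conversely, that class contains the ball with $B^2=\min\{\delta_0,\pi/\eta\}$. Our asymptotic bounds do not depend on $B$, so both the upper and the lower bounds apply to the class of \cite{CH22}.

Under A3, the \emph{Fisher information} of the noise is
\begin{equation}\label{eq:fisher}
\CJ_*\doteq\sup_{\psi\in C_c^\infty(\RR)}Q(\psi)\in(0,\infty],\qquad Q(\psi)\doteq\BE\big[\,2\psi'(\varepsilon)-\psi(\varepsilon)^2\,\big],
\end{equation}
where $\varepsilon$ is an independent copy of the noise. By Huber's theorem \cite[Chapter 4, Theorem 4.2]{Hub81}, $\CJ_*$ is finite if and only if the noise has an absolutely continuous density $g$ with $\int(g'/g)^2g<\infty$, and then $\CJ_*$ equals this integral. For example, $\CJ_*$ is the inverse variance for Gaussian noise, and twice the inverse variance for the Laplace noise simulated in \cite{CH22}.

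\section{Confidence Bands with Unknown Input and Noise Distributions}

The idea is to spend a small part of the sample on a crude band and on learning a score function. The rest is used for one Newton step, whose random error is calibrated by sign-perturbations. The crude band controls the remainder terms.

Let $m$ be the smallest positive integer with $b_m\le n^{-1/2}e^{-\sqrt{\ln n}}$, and set
\begin{equation}\label{eq:param}
b\doteq b_m,\quad\nu\doteq\dim\CP_m,\quad\beta\doteq\frac{\alpha}{4+\ln m},\quad L\doteq\lceil\ln n\rceil,\quad n_1\doteq\lfloor n^{3/4}\rfloor,\quad n_2\doteq n-n_1 .
\end{equation}
By Lemma \ref{lem:approx}(a), there is a nonrandom $P_*\in\CP_m$ with $\|f_*-P_*\|_\infty\le b$.

Let $\tilde\varphi,\varphi:\CD\to\RR^\nu$ be vectors of basis functions of $\CP_m$ that are orthonormal for the empirical distributions of the first $n_1$ and the last $n_2$ inputs, respectively. If such bases do not exist, or if an inverse needed below does not exist, we return the band $[-B_0,B_0]$, which always covers.

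We use two simple estimates repeatedly. Let $|a_k|\le1$ be constants, let $\{s_k\}$ be independent uniform signs, and put $\omega(n',\delta)\doteq\sqrt{2\nu\ln(2\nu/\delta)/n'}$. Then
\begin{equation}\label{eq:basic}
\Big\|\frac1{n_2}\sum_{k>n_1}a_k\varphi(x_k)\Big\|\le1,\qquad
\BP\Big(\Big\|\frac1{n_2}\sum_{k>n_1}s_ka_k\varphi(x_k)\Big\|>\omega(n_2,\delta)\Big)\le\delta .
\end{equation}
The first is Bessel's inequality. The second is Hoeffding's inequality for each coordinate, with a union bound. The same estimates hold for $\tilde\varphi$ and the first $n_1$ inputs.

\subsection{A Pilot Band}

Let $\tilde f\doteq\tilde\varphi\tr\tilde\theta$, where $\tilde\theta$ solves the convex problem
\begin{equation}\label{eq:pilot}
\text{minimize}\quad F(\theta)\doteq\frac1{n_1}\sum_{k\le n_1}\ln\cosh\big(y_k-\tilde\varphi(x_k)\tr\theta\big)\qquad\text{subject to}\quad\max_{k\le n_1}|\tilde\varphi(x_k)\tr\theta|\le B_0+b .
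\end{equation}
Let $\lambda>0$ be the smallest eigenvalue of $n_1^{-1}\sum_{k\le n_1}\tilde\varphi(x_k)\tilde\varphi(x_k)\tr/\cosh^2(|y_k|+B_0+b)$.

\begin{lemma}\label{lem:pilot}
\emph{Assume A1 and A2, and let $\delta\in(0,1)$. Given the inputs, with probability at least $1-\delta$,}
\[
\|\tilde f-f_*\|_\infty\le\rho(\delta)\doteq b+\frac{\omega(n_1,\delta)+b}{\lambda}\,\max_{x\in\CD}\|\tilde\varphi(x)\| .
\]
\end{lemma}

\begin{IEEEproof}
The coefficient vector $\theta^\circ$ of $P_*$ is feasible, and the Hessian of $F$ is at least $\lambda\,\Id$ on the feasible set. Optimality gives $\nabla F(\tilde\theta)\tr(\theta^\circ-\tilde\theta)\ge0$, hence $\lambda\|\theta^\circ-\tilde\theta\|\le\|\nabla F(\theta^\circ)\|$. As $\tanh$ is $1$-Lipschitz, the first part of \eqref{eq:basic} yields
\[
\|\nabla F(\theta^\circ)\|\le b+\Big\|\frac1{n_1}\sum_{k\le n_1}\tanh(\varepsilon_k)\tilde\varphi(x_k)\Big\| .
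\]
By A1, given the inputs and $\{|\varepsilon_k|\}$, the variables $\tanh(\varepsilon_k)$ are jointly distributed as $s_k\tanh|\varepsilon_k|$. The second part of \eqref{eq:basic} and the Cauchy-Schwarz inequality complete the proof.
\end{IEEEproof}

\subsection{Learning the Score}

Let $r_k\doteq y_k-\tilde f(x_k)$, for $k\in[n]$, be the residuals. Consider the family
\[
\Psi\doteq\Big\{\,t\mapsto\sum_{j=1}^{L^2}c_j\sin(jt/L)\ :\ \sum_j|c_j|\le L\,\Big\}.
\]
Its members are odd and satisfy $|\psi|\le L$, $|\psi'|\le L^2$ and $|\psi''|\le L^3$. Imitating \eqref{eq:fisher}, we choose $\psi$ by solving
\begin{equation}\label{eq:score}
\text{maximize}\quad\frac1{n_1}\sum_{k\le n_1}\big(2\psi'(r_k)-\psi(r_k)^2\big)\qquad\text{subject to}\quad\psi\in\Psi .
\end{equation}
This is a convex quadratic program in $\{c_j\}$, and we take its solution of least Euclidean norm. Note that $\psi$ depends only on the first $n_1$ observations.

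\subsection{Interval Endpoints}

Draw uniform signs $s_{jk}$, for $j\in[n]$ and $n_1<k\le n$, independently of each other and of the data, and let $s_{0k}\doteq1$. Define
\begin{equation}\label{eq:sums}
\hat S_j\doteq\frac1{n_2}\sum_{k>n_1}s_{jk}\psi(r_k)\varphi(x_k),\qquad
H\doteq\frac1{n_2}\sum_{k>n_1}\psi'(r_k)\varphi(x_k)\varphi(x_k)\tr,\qquad
\gamma\doteq\frac1{n_2}\sum_{k>n_1}\psi'(r_k).
\end{equation}
With $\sigma(x)\doteq\|\varphi(x)\|$ and $\bar\sigma\doteq\|\sigma\|_\infty$, we measure the sums in two norms,
\[
\Lambda_1(u)\doteq\|\varphi\tr u\|_\infty/\bar\sigma,\qquad\Lambda_2(u)\doteq\|\varphi\tr u/\sigma\|_\infty .
\]
The first one will determine the largest width, and the second one the width in the interior. Both are at most $\|u\|$. Averaging $(\varphi(x_k)\tr u)^2\le\Lambda_2(u)^2\sigma(x_k)^2$ over $k>n_1$ also shows that $\|u\|\le\sqrt\nu\,\Lambda_2(u)$.

Let $\alpha_1\doteq\alpha-3\beta$ and $\alpha_2\doteq\beta$. For $i=1,2$, let $\hat t_i$ be the $\lceil(1-\alpha_i)(n+1)\rceil$th smallest of $\Lambda_i(\hat S_1),\dots,\Lambda_i(\hat S_n)$. If this index exceeds $n$, we again return $[-B_0,B_0]$. With $\rho\doteq\rho(\beta)$, put
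\begin{equation}\label{eq:thresh}
t_i\doteq\hat t_i+L^2\rho\,\omega(n_2,\beta/n),\qquad
\zeta\doteq\sqrt\nu\,t_2\,\|H^{-1}-\gamma^{-1}\Id\|+\big(L^2b+L^3\rho^2/2\big)\|H^{-1}\| .
\end{equation}
The endpoints of the band are $I_1\doteq\hat f-w$ and $I_2\doteq\hat f+w$, where
\begin{equation}\label{eq:band}
\hat f(x)\doteq\tilde f(x)+\varphi(x)\tr H^{-1}\hat S_0,\qquad
w(x)\doteq\frac{\min\{t_1\bar\sigma,\ t_2\sigma(x)\}}{|\gamma|}+\zeta\,\sigma(x)+b .
\end{equation}
The steps are listed in Table \ref{tab:alg}. No optimization is needed for the individual query points.

\begin{table}[!t]
\centering
\caption{}\label{tab:alg}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|cl|}
\hline
\multicolumn{2}{|c|}{\textsc{Pseudocode: Confidence band with a learned score}}\\ \hline\hline
\emph{Input:} & Sample $\{(x_k,y_k)\}_{k=1}^n$, band limit $\eta$, norm bound $B$ and risk $\alpha$.\\
\emph{Output:} & Endpoint functions $I_1,I_2$ with reliability at least $1-\alpha$.\\ \hline\hline
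1. & Compute the parameters \eqref{eq:param} and the bases $\tilde\varphi$ and $\varphi$.\\
2. & On the first $n_1$ observations, solve \eqref{eq:pilot} and evaluate $\rho=\rho(\beta)$.\\
3. & On the same observations, solve \eqref{eq:score} to get $\psi$.\\
4. & On the other observations, draw the signs and form \eqref{eq:sums}.\\
5. & Rank the perturbed sums and compute $t_1$, $t_2$ and $\zeta$ from \eqref{eq:thresh}.\\
6. & Return $[\hat f-w,\hat f+w]$ from \eqref{eq:band}, or $[-B_0,B_0]$ if a step was undefined.\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:cover}
\emph{Assume A1 and A2. For every $n\ge2$ and $\alpha\in(0,1)$, the band of Table \ref{tab:alg} satisfies}
\[
\BP(\,\mathcal{C}_n\mid x_1,\dots,x_n\,)\ \ge\ 1-\alpha .
\]
\end{theorem}

\begin{IEEEproof}
Fix the inputs. We may assume that the bases and the order statistics exist. Let $\Delta\doteq\|\tilde f-f_*\|_\infty$, so that $|r_k-\varepsilon_k|\le\Delta$. Define $S_j$ as $\hat S_j$, but with $\varepsilon_k$ in place of $r_k$.

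Condition on the first $n_1$ observations and on all $|\varepsilon_k|$. Then $\psi$ is a fixed odd function, and by A1 the vectors $S_0,\dots,S_n$ are i.i.d. Hence, with probability at least $1-\alpha_i$, the value $\Lambda_i(S_0)$ does not exceed the $\lceil(1-\alpha_i)(n+1)\rceil$th smallest of $\Lambda_i(S_1),\dots,\Lambda_i(S_n)$.

Next, condition on all the data. We have $|\psi(r_k)-\psi(\varepsilon_k)|\le L^2\Delta$. By \eqref{eq:basic} and a union bound, with probability at least $1-\beta$, the inequality $\|\hat S_j-S_j\|\le L^2\Delta\,\omega(n_2,\beta/n)$ holds for all $j\in[n]$. Finally, $\Delta\le\rho$ with probability at least $1-\beta$, by Lemma \ref{lem:pilot}. As $\alpha_1+\alpha_2+2\beta=\alpha$, with probability at least $1-\alpha$ we have
\begin{equation}\label{eq:good}
\Delta\le\rho,\qquad\Lambda_1(S_0)\le t_1,\qquad\Lambda_2(S_0)\le t_2 .
\end{equation}

It remains to show that \eqref{eq:good} implies coverage when $H$ is invertible and $\gamma\neq0$. Write $P_*-\tilde f=\varphi\tr\theta_*$. Then $r_k-\varepsilon_k$ differs from $\varphi(x_k)\tr\theta_*$ by at most $b$, and Taylor's formula at $r_k$ gives
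\[
\big|\psi(r_k)-\psi(\varepsilon_k)-\psi'(r_k)\varphi(x_k)\tr\theta_*\big|\le L^2b+L^3\Delta^2/2 .
\]
Let $e\doteq\hat S_0-S_0-H\theta_*$. By the definition of $\hat f$ and the first part of \eqref{eq:basic},
\begin{equation}\label{eq:expand}
\hat f-P_*=\gamma^{-1}\varphi\tr S_0+\varphi\tr(H^{-1}-\gamma^{-1}\Id)S_0+\varphi\tr H^{-1}e,\qquad\|e\|\le L^2b+L^3\Delta^2/2 .
\end{equation}
Under \eqref{eq:good}, the first term is at most $\min\{t_1\bar\sigma,t_2\sigma(x)\}/|\gamma|$ in absolute value. Since $\|S_0\|\le\sqrt\nu\,t_2$, the other two together are at most $\zeta\sigma(x)$. Adding $|P_*-f_*|\le b$, we get $|\hat f-f_*|\le w$ on $\CD$.
\end{IEEEproof}

\section{Width of the Bands: Upper Bounds}

Now we turn to the size of the band. With $q_\alpha$ from \eqref{eq:M} and $v$ from \eqref{eq:v}, define for $\CJ\in(0,\infty)$ and large $n$
\[
N\doteq\frac{\ln n}{2\ln\ln n},\qquad
\wmax(\CJ)\doteq\frac{q_\alpha\,N^d}{\sqrt{n\CJ}},\qquad
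\wint(x,\CJ)\doteq\sqrt{\frac{2d\,v(x)\,N^d\ln N}{n\CJ}} .
\]
We will show that these half-widths are attained for every $\CJ<\CJ_*$, and that they are unattainable for every $\CJ>\CJ_*$. The notation $\tO(\cdot)$ hides constants and powers of $\ln n$.

\begin{theorem}\label{thm:upper}
\emph{Assume A1, A2 and A3. Let $0<\CJ<\CJ_*$, and let $A\subset(0,1)^d$ be compact. With probability $1-O(n^{-2})$, uniformly in $f_*\in\CB$, the band of Table \ref{tab:alg} satisfies}
\[
\|w\|_\infty\le\wmax(\CJ),\qquad\forall x\in A:\ w(x)\le\wint(x,\CJ),\qquad\|\hat f-f_*\|_\infty=\tO(n^{-1/2}).
\]
\emph{In particular, almost surely these bounds hold for all large $n$, and both endpoints converge uniformly to $f_*$ at the rate $\tO(n^{-1/2})$.}
\end{theorem}

\begin{IEEEproof}
As $\ln(1/b_m)\sim m\ln m$, we have $m\sim N$. Thus $\nu$, $L$, $1/\beta$ and $\max_xK_m(x,x)$ are all $\tO(1)$. Each claim below holds for large $n$, outside an event of probability $O(n^{-2})$, with nonrandom error bounds that do not depend on $f_*$. We use Hoeffding's inequality in the following form: $\tO(1)$ averages, each of $n'$ independent variables bounded by $\tO(1)$, are all within $\tO(1/\sqrt{n'})$ of their means.

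\emph{Step 1: the pilot.} In an $\CL^2(p)$-orthonormal basis of $\CP_m$, the empirical Gram matrices of both parts of the sample are $\Id+o(1)$, by Hoeffding's inequality for the entries. So $\tilde\varphi$ and $\varphi$ exist, and
\begin{equation}\label{eq:sigma}
\sigma(x)^2=(1+o(1))K_m(x,x),\qquad\|\tilde\varphi(x)\|^2=(1+o(1))K_m(x,x),
\end{equation}
uniformly on $\CD$. The weights in the definition of $\lambda$ are at least $1/\cosh^2(|\varepsilon_k|+2B_0+1)$. These variables are i.i.d., bounded, independent of the inputs, and have a positive mean. The same argument therefore bounds $\lambda$ below by a positive constant. Using Lemma \ref{lem:pilot} with $\delta=n^{-2}$, we find that both $\rho$ and $\Delta=\|\tilde f-f_*\|_\infty$ are $\tO(n^{-3/8})$.

\emph{Step 2: the score.} Fix $\CJ<\CJ_1<\CJ_2<\CJ_*$ and $\psi_0\in C_c^\infty(\RR)$ with $Q(\psi_0)>\CJ_2$. The noise is symmetric, so passing to the odd part does not decrease $Q$, and we may take $\psi_0$ odd. For large $L$, the sine coefficients of its $2\pi L$-periodic extension satisfy $|c_j|\le CL^{-1}(1+j/L)^{-3}$. Hence $\sum_j|c_j|(1+j/L)\le C$, and the terms with $j>L^2$ contribute $O(1/L)$ to this sum. The series truncated at $L^2$ thus belongs to $\Psi$. It converges to $\psi_0$ boundedly and pointwise, together with its derivative. So $\liminf_n\max_\Psi Q>\CJ_2$.

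For any member of $\Psi$, the function $2\psi'-\psi^2$ is $4L^3$-Lipschitz. It is also a linear combination of $\cos(jt/L)$, $0\le j\le2L^2$, whose coefficients have absolute sum at most $3L^2$. By Step 1 and Hoeffding's inequality for these cosines, the objective of \eqref{eq:score} is within $o(1)$ of $Q$, uniformly on $\Psi$. The selected $\psi$ therefore has $Q(\psi)\ge\CJ_2$. Holding $\psi$ fixed, put
\[
\gamma_0\doteq\BE\,\psi'(\varepsilon),\qquad\tau^2\doteq\BE\,\psi(\varepsilon)^2+\CJ_2-\CJ_1 .
\]
Then $2\gamma_0\ge\tau^2+\CJ_1\ge2\tau\sqrt{\CJ_1}$. Thus $\gamma_0$ and $\tau$ are bounded away from zero, $\tau=\tO(1)$, and
\begin{equation}\label{eq:eff}
\tau/\gamma_0\le\CJ_1^{-1/2}.
\end{equation}

\emph{Step 3: the matrices.} Condition on the first $n_1$ observations and on all inputs. Replacing $r_k$ by $\varepsilon_k$, at a cost of $\tO(\Delta)$, and applying Hoeffding's inequality, we obtain
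\begin{equation}\label{eq:H}
\|H-\gamma_0\Id\|+|\gamma-\gamma_0|=\tO(n^{-3/8}),\qquad
\Sigma\doteq\frac1{n_2}\sum_{k>n_1}\psi(r_k)^2\varphi(x_k)\varphi(x_k)\tr\preceq\tau^2\Id .
\end{equation}
In particular, $\|H^{-1}\|=O(1)$ and $\|H^{-1}-\gamma^{-1}\Id\|=\tO(n^{-3/8})$.

\emph{Step 4: the thresholds.} Now condition on all the data. The vectors $U_j\doteq\sqrt{n_2}\,\hat S_j$, $j\in[n]$, are i.i.d.\ sums with random signs, and their covariance is $\Sigma$. Hence $\BP(|\varphi(x)\tr U_j|>z\tau\sigma(x))\le2e^{-z^2/2}$ for each $x$ and $z>0$. We take a union bound over the set of Lemma \ref{lem:kernel}(d) with $\delta=1/\ln m$. By \eqref{eq:sigma} and $\ln(1/\beta)=o(\ln m)$, this gives
\begin{equation}\label{eq:t2}
\BP\Big(\Lambda_2(U_j)\le(1+o(1))\,\tau\sqrt{2d\ln m}\Big)\ge1-\beta/2 .
\end{equation}

For $\Lambda_1$ we use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pol02}. It implies that a sum of independent centered vectors $\xi_k\in\RR^\nu$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with a probability that tends to zero with $\nu\delta^{-3}\sum_k\BE\|\xi_k\|^3$. For $U_j$ the sum of the third moments is $\tO(n^{-1/2})$. So, with probability $1-o(1)$, $U_j$ is within $n^{-1/8}$ of a vector $U\sim\mathcal{N}(0,\Sigma)$, and then $\|\varphi\tr(U_j-U)\|_\infty=o(1)$.

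By Step 1 and \eqref{eq:H}, the coefficients of $\varphi\tr U$ in an $\CL^2(p)$-orthonormal basis have covariance at most $(1+o(1))\tau^2\Id$. Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson's inequality). Thus $\|\varphi\tr U\|_\infty$ is stochastically dominated by $(1+o(1))\tau\|G_m\|_\infty$. By Lemma \ref{lem:limit}, for every fixed $\delta>0$ there is a $\delta'>0$ such that, for large $n$,
\begin{equation}\label{eq:t1}
\BP\big(\bar\sigma\Lambda_1(U_j)\le(1+\delta)\,\tau\,q_\alpha m^d\big)\ge1-\alpha+\delta' .
\end{equation}

Since $\beta\to0$, the probabilities in \eqref{eq:t1} and \eqref{eq:t2} exceed $1-\alpha_1$ and $1-\alpha_2$, respectively, by at least $\beta/2$. Hoeffding's inequality for the number of successful indices $j\in[n]$ shows that the order statistics $\sqrt{n_2}\,\hat t_i$ obey the bounds displayed for $\Lambda_i(U_j)$. We also have $t_i-\hat t_i=\tO(n^{-7/8})$ and $n_2\sim n$. Therefore,
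\begin{equation}\label{eq:tfinal}
t_1\bar\sigma\le(1+\delta+o(1))\,\frac{\tau q_\alpha m^d}{\sqrt n},\qquad t_2\le(1+o(1))\,\tau\sqrt{\frac{2d\ln m}{n}} .
\end{equation}

\emph{Step 5: conclusion.} The previous steps give $\zeta\bar\sigma+b=\tO(n^{-7/8}+b+n^{-3/4})$, which is $o(n^{-1/2})$ by the choice of $m$. Insert \eqref{eq:eff}, \eqref{eq:H} and \eqref{eq:tfinal} into \eqref{eq:band}, with $\delta$ so small that $(1+\delta)^2\CJ<\CJ_1$. This proves the first claim. The second one follows in the same way, as $\sigma(x)^2=(1+o(1))v(x)N^d$ on $A$, by \eqref{eq:sigma} and Lemma \ref{lem:kernel}(b). The third follows from \eqref{eq:expand}, because $\|S_0\|\le L\,\omega(n_2,n^{-2})$ by \eqref{eq:basic}. The Borel-Cantelli lemma gives the almost sure statements.
\end{IEEEproof}

\section{Width of the Bands: Lower Bounds}

Finally, we show that no construction can do better. The competing bands may be randomized, and they may depend on $p$ and on the noise distribution.

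We need two standard properties of a density $g$ with finite Fisher information $\CJ_*$. First, $\int(\sqrt{g(t-a)}-\sqrt{g(t)})^2\,\mathrm{d}t\le\CJ_*a^2/4$. Consequently, under A3, regression functions at uniform distance $o(n^{-1/2})$ generate data distributions at total variation distance $o(1)$. Second, if a triangular array $\{a_k\}$ has $\max_k|a_k|\to0$ and $\sum_ka_k^2=O(1)$, then \cite[Chapter 7]{HSS99}
\begin{equation}\label{eq:LAN}
\ln\prod_k\frac{g(\varepsilon_k-a_k)}{g(\varepsilon_k)}=-\sum_ka_k\frac{g'}{g}(\varepsilon_k)-\frac{\CJ_*}{2}\sum_ka_k^2+o_{\BP}(1),
\end{equation}
and the linear term obeys the Lindeberg central limit theorem.

\begin{theorem}\label{thm:lower}
\emph{Assume A3 with $\CJ_*<\infty$. Let $\CJ>\CJ_*$, and let $A\subset(0,1)^d$ be compact with nonempty interior. For all $\eta,B>0$ and every sequence of bands,}
\begin{align}
\limsup_{n\to\infty}\ \inf_{f_*\in\CB}\ \BP\big(\mathcal{C}_n\ \text{and}\ \|w\|_\infty\le\wmax(\CJ)\big)&\le\BP\big(M\le q_\alpha\sqrt{\CJ_*/\CJ}\,\big)<1-\alpha,\label{eq:low1}\\
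\lim_{n\to\infty}\ \inf_{f_*\in\CB}\ \BP\big(\mathcal{C}_n\ \text{and}\ \forall x\in A:w(x)\le\wint(x,\CJ)\big)&=0 .\label{eq:low2}
\end{align}
\emph{Hence, a band with reliability at least $1-\alpha$ on $\CB$ cannot satisfy either width bound with a probability tending to one uniformly on $\CB$.}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: reduction to polynomials.} Fix $\delta\in(0,1)$, and in this proof let $m\doteq\lfloor(1-\delta)N\rfloor$. Then $(Cm)^m=n^{(1-\delta)/2+o(1)}$. Suppose that $P\in\CP_m$ has $\|P\|_\infty\le m^{r_0}n^{-1/2}$ for a fixed $r_0$. Lemma \ref{lem:approx}(b) with $r>r_0$ provides an $f\in\CH$ with
\[
\|f\|_\CH\le n^{-\delta/2+o(1)},\qquad\|f-P\|_\infty=o(n^{-1/2}),
\]
uniformly in $P$. For large $n$ this $f$ lies in $\CB$. We may therefore use such polynomials, or functions within $o(n^{-1/2})$ of them, as regression functions. This changes probabilities by $o(1)$ and function values by $o(n^{-1/2})$. Let $\check f$ be the midpoint of the band, taken as zero where it is undefined. On the events in \eqref{eq:low1} and \eqref{eq:low2}, $|\check f-f_*|$ obeys the respective width bound.

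\emph{Step 2: the corners.} Fix a finite set $X\subset[0,\infty)^d$, and list the points $x_m^c(u)$, for $c\in\{0,1\}^d$ and $u\in X$, as $z_1,\dots,z_R$. By Lemma \ref{lem:kernel}(c), the matrix with entries $m^{-2d}K_m(z_l,z_{l'})$ converges to the covariance matrix $V$ of the variables $Z_c(u)/\sqrt{p(c)}$. This matrix is nonsingular. Indeed, the functions $t\mapsto\prod_iJ_0(t_iu_i)$, $u\in X$, are joint eigenfunctions of the operators $\partial_i^2+t_i^{-1}\partial_i$ with distinct eigenvalue vectors $(-u_i^2)_i$, so they are linearly independent. For a fixed $a\in\RR^R$, let
\[
P_a\doteq(n\CJ_*)^{-1/2}\,m^{-d}\sum_la_lK_m(z_l,\cdot).
\]
Then $\|P_a\|_\infty=O(m^dn^{-1/2})$, so Step 1 applies. By the reproducing property and Chebyshev's inequality,
\[
\CJ_*\sum_kP_a(x_k)P_{a'}(x_k)\to a\tr Va'\ \text{ in probability},\qquad\sqrt{n\CJ_*}\,m^{-d}P_a(z_l)\to(Va)_l .
\]
We apply \eqref{eq:LAN} given the inputs. The log-likelihood ratio of $P_a$ against zero is $a\tr\xi_n-a\tr Va/2+o_\BP(1)$, where $\xi_n\to\mathcal{N}(0,V)$ in law. For such experiments, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW96} states that, for all estimators $T_n$ and all $t>0$,
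\[
\inf_{F}\ \limsup_{n\to\infty}\ \min_{a\in F}\ \BP_a\Big(\max_l|(T_n-Va)_l|\le t\Big)\le\BP\Big(\max_l|\xi_l|\le t\Big),\qquad\xi\sim\mathcal{N}(0,V),
\]
where $F$ runs over the finite subsets of $\RR^R$. Take $(T_n)_l\doteq\sqrt{n\CJ_*}\,m^{-d}\check f(z_l)$ and $t\doteq(1-\delta)^{-d-1}q_\alpha\sqrt{\CJ_*/\CJ}$. If $f_*\in\CB$ is the approximation of $P_a$ and $n$ is large, the event in \eqref{eq:low1} implies $\max_l|(T_n-Va)_l|\le t$. The left side of \eqref{eq:low1} is thus at most $\BP(\max_l|\xi_l|\le t)$. Let $X$ increase to a dense set, and then let $\delta\downarrow0$. This proves the first inequality of \eqref{eq:low1}. The second one holds by the definition of $q_\alpha$, as $q_\alpha>0$.

\emph{Step 3: bumps in the interior.} We use a hypercube of alternatives, as in \cite{Kor93}. Choose $\delta$ with $(1-\delta)^{d+3}>\CJ_*/\CJ$. The open $\ell^1$ unit ball has volume $2^d/d!$. So there is a smooth, nonzero $\chi\ge0$, even in each coordinate and compactly supported in this ball, with $(\int\chi)^2\ge(1-\delta)(2^d/d!)\int\chi^2$. In angular coordinates, $A$ contains $R\ge m^{d(1-\delta)}/C$ disjoint cubes $A_l$ of side $m^{\delta-1}$. Let $\vartheta^l$ be their centers, $z_l\doteq x(\vartheta^l)$, and
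\[
g_l(x(\vartheta))\doteq\sum_{s\in\{-1,1\}^d}D_m\big(\vartheta_1-s_1\vartheta^l_1,\dots,\vartheta_d-s_d\vartheta^l_d\big).
\]
This expression is even in each $\vartheta_i$, hence $g_l\in\CP_m$. By \eqref{eq:local}, for every $r$, the reflected terms are $O(m^{-r})$ on $[0,\pi]^d$, and the main term is $O(m^{-r})$ outside $A_l$. Using Parseval's identity and $\mathrm{d}x_i=\sqrt{x_i(1-x_i)}\,\mathrm{d}\vartheta_i$ for each coordinate, we get, uniformly in $l$,
\[
g_l(z_l)\sim m^d\int\chi,\qquad\int g_l^2\,p\sim\frac{2^d\,m^d}{d!\,v(z_l)}\int\chi^2 .
\]
Let $h_l$ be the positive multiple of $g_l$ with $n\CJ_*\int h_l^2\,p=T^2\doteq2d(1-\delta)^2\ln m$. Then
\[
h_l(z_l)^2\ge\big((1-\delta)^{d+3}-o(1)\big)\,\wint(z_l,\CJ_*)^2,
\]
so $h_l(z_l)$ exceeds $\wint(z_l,\CJ)$ by a fixed factor greater than one. For $a\in\{-1,1\}^R$, the function $\bar f_a\doteq\sum_la_lh_l\mathbb{I}_{A_l}$ is within $o(n^{-1/2})$ of the polynomial $\sum_la_lh_l$, uniformly in $a$, and Step 1 applies. If $f_*\in\CB$ is the resulting approximation and $n$ is large, the event in \eqref{eq:low2} forces $\check f(z_l)$ to have sign $a_l$ for every $l$. It remains to show that, for a uniformly distributed $a$ and data generated by $\bar f_a$, the probability of recovering $a$ tends to zero.

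\emph{Step 4: the signs cannot all be recovered.} Define the overlap of two densities as the integral of their minimum. Given the inputs, the cubes provide independent experiments for the individual signs. The best probability of recovering $a$ is therefore $\prod_l(1-\pi_l/2)$, where $\pi_l$ is the overlap of the two possible joint densities of the outputs observed in $A_l$.

Let $\Phi$ be the standard normal distribution function, and fix $s$ so large that $2\Phi(-s)>e^{-(1+\delta/2)s^2/2}$. Call a set of observations in $A_l$ a \emph{block} if its energy, $\CJ_*\sum h_l(x_k)^2$, is at most $s^2$. Consider any sequence of blocks whose energies converge to some $s_0^2\le s^2$. By \eqref{eq:LAN}, the likelihood ratios of $\pm h_l$ against zero converge jointly in law to $\exp(\pm s_0\xi-s_0^2/2)$, with $\xi$ standard normal. By Fatou's lemma, the lower limit of the overlaps is at least $\BE\exp(-s_0|\xi|-s_0^2/2)=2\Phi(-s_0)\ge2\Phi(-s)$. Arguing along subsequences, we conclude that for large $n$ every possible block has overlap at least $e^{-(1+\delta/2)s^2/2}$.

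We have $\max_l\|h_l\|_\infty=\tO(n^{-1/2})$. By Hoeffding's inequality, with probability tending to one, $\CJ_*\sum_kh_l(x_k)^2\le T^2+1$ for all $l$. In that case, the observations in each cube can be split greedily into at most $(1+o(1))T^2/s^2$ blocks. The overlap of product densities is at least the product of the overlaps, hence
\[
\pi_l\ge e^{-(1+\delta)T^2/2}=m^{-d(1-\delta)(1-\delta^2)} .
\]
Thus $\sum_l\pi_l\ge m^{d(1-\delta)\delta^2}/C\to\infty$, and $\prod_l(1-\pi_l/2)\to0$. This proves \eqref{eq:low2}.
\end{IEEEproof}

\begin{remark}
In the setting of \cite{CH22}, where $d=1$ and $p=1$, we have $2N\ln N\sim\ln n$. For $\CJ_*<\infty$, Theorems \ref{thm:upper} and \ref{thm:lower} identify the optimal largest half-width and the optimal interior half-width as
\[
\frac{q_\alpha}{2\sqrt{n\CJ_*}}\,\frac{\ln n}{\ln\ln n}\qquad\text{and}\qquad\bigg(\frac{\ln n}{\pi\,n\,\CJ_*\sqrt{x(1-x)}}\bigg)^{1/2}.
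\]
Neither expression involves $\eta$ or $B$. Estimating $\|f_*\|_\CH$, which is the reason why the earlier constructions need the input distribution, thus brings no first-order gain on a cube.
\end{remark}

\begin{remark}
Theorem \ref{thm:cover} holds for every $n$, but the optimality is asymptotic. For realistic sample sizes $m$ can be much larger than $N$, and for small ones our band may be trivial. We make no claim that it is then narrower than the band of \cite{CH22}. If $\CJ_*=\infty$, as for noise-free data, Theorem \ref{thm:upper} holds for every $\CJ$ and does not identify the optimal order. Bands on the whole of $\RR^d$, and noises invariant under other groups, are considered in \cite{CH25,CH26} but not here.
\end{remark}

\section{Conclusions}

We constructed a simultaneous confidence band for band-limited functions whose finite-sample reliability needs only a norm bound and symmetric noises. For i.i.d.\ data with finite Fisher information, this single band attains the exact asymptotic minimax width both on the whole cube and in its interior, although it uses neither the input density nor the noise distribution. The largest width is governed by a Gaussian field of Bessel type at the corners of the domain. Tightening the remainder terms for moderate sample sizes, and evaluating the method numerically, are left for future work.

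\begin{thebibliography}{99}

\bibitem{CH22} B.~Cs.~Cs\'aji and B.~Horv\'ath, ``Nonparametric, nonasymptotic confidence bands with Paley-Wiener kernels for band-limited functions,'' arXiv:2206.13629, 2022.

\bibitem{SPS} B.~Cs.~Cs\'aji, M.~C.~Campi, and E.~Weyer, ``Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models,'' \emph{IEEE Trans. Signal Process.}, vol.~63, pp.~169--181, 2015.

\bibitem{KGP} B.~Cs.~Cs\'aji and K.~B.~Kis, ``Distribution-free uncertainty quantification for kernel methods by gradient perturbations,'' \emph{Mach. Learn.}, vol.~108, pp.~1677--1699, 2019.

\bibitem{CH23} B.~Cs.~Cs\'aji and B.~Horv\'ath, ``Improving kernel-based nonasymptotic simultaneous confidence bands,'' arXiv:2401.15791, 2024.

\bibitem{CH25} B.~Cs.~Cs\'aji and B.~Horv\'ath, ``Derandomizing simultaneous confidence regions for band-limited functions by improved norm bounds and majority-voting schemes,'' arXiv:2506.17764, 2025.

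\bibitem{GR25} F.~Gamboa and O.~Roustant, ``Non-asymptotic confidence regions on RKHS. The Paley-Wiener and standard Sobolev space cases,'' arXiv:2507.06657, 2025.

\bibitem{CH26} B.~Cs.~Cs\'aji and B.~Horv\'ath, ``MiNCE: Nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra,'' arXiv:2609.09436, 2026.

\bibitem{Ibr01} I.~A.~Ibragimov, ``Estimation of analytic functions,'' in \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser., vol.~36, 2001.

\bibitem{Kor93} A.~P.~Korostelev, ``An asymptotically minimax regression estimator in the uniform norm up to exact constant,'' \emph{Theory Probab. Appl.}, vol.~38, pp.~737--743, 1993.

\bibitem{Don94} D.~L.~Donoho, ``Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery,'' \emph{Probab. Theory Related Fields}, vol.~99, pp.~145--170, 1994.

\bibitem{GLT96} G.~K.~Golubev, B.~Y.~Levit, and A.~B.~Tsybakov, ``Asymptotically efficient estimation of analytic functions in Gaussian noise,'' \emph{Bernoulli}, vol.~2, pp.~167--181, 1996.

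\bibitem{Sto75} C.~J.~Stone, ``Adaptive maximum likelihood estimators of a location parameter,'' \emph{Ann. Statist.}, vol.~3, pp.~267--284, 1975.

\bibitem{Bic82} P.~J.~Bickel, ``On adaptive estimation,'' \emph{Ann. Statist.}, vol.~10, pp.~647--671, 1982.

\bibitem{Cox85} D.~D.~Cox, ``A penalty method for nonparametric estimation of the logarithmic derivative of a density function,'' \emph{Ann. Inst. Statist. Math.}, vol.~37, pp.~271--288, 1985.

\bibitem{Lub08} D.~S.~Lubinsky, ``Universality limits at the hard edge of the spectrum for measures with compact support,'' \emph{Int. Math. Res. Not.}, 2008.

\bibitem{KL13} A.~Kro\'o and D.~S.~Lubinsky, ``Christoffel functions and universality in the bulk for multivariate orthogonal polynomials,'' \emph{Canad. J. Math.}, vol.~65, pp.~600--620, 2013.

\bibitem{MT00} G.~Mastroianni and V.~Totik, ``Weighted polynomial inequalities with doubling and $A_\infty$ weights,'' \emph{Constr. Approx.}, vol.~16, pp.~37--71, 2000.

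\bibitem{Sze} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.

\bibitem{Hub81} P.~J.~Huber, \emph{Robust Statistics}. Wiley, 1981.

\bibitem{Pol02} D.~Pollard, \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.

\bibitem{HSS99} J.~H\'ajek, Z.~\v{S}id\'ak, and P.~K.~Sen, \emph{Theory of Rank Tests}, 2nd ed. Academic Press, 1999.

\bibitem{VW96} A.~W.~van der Vaart and J.~A.~Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
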